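\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\om}{\bar{\omega}}
\newcommand{\ii}{\mathrm{i}}

\title{The Price of Sketch-to-Precondition:\\ Forming a Crude Preconditioner Is as Hard as\\ Exact Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the cost of forming a preconditioner for ridge regression and exp-concave risk minimization, in terms of the cost of matrix multiplication. Sketch-to-precondition reaches condition number $K$ using one $k\times d\times k$ matrix product, where $k$ is the \emph{effective dimension} at ridge parameter $K\lambda$. We prove that every algorithm that outputs a preconditioner of comparable rank must pay for such a product, for every polynomially bounded $K$. Without a restriction on the rank, we prove that an approximate inverse, a whitening matrix, a well-conditioned basis and a pivoted approximate Cholesky factor are each as hard to compute as an exact $d\times d$ product, even when polynomial distortion is allowed. The same holds for approximating the covariance matrix within a factor of two. The reductions apply to arbitrary randomized word RAM algorithms, and the hard inputs have $O(\log d)$-bit entries. For an approximate inverse, reducing the condition number from $d^{1.01}$ to a constant is already hard.
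\end{abstract}

\section{Introduction}
Randomized preconditioning owes its speed to the fact that a preconditioner need not be accurate. An approximation of the covariance matrix within a constant factor suffices for an iterative method to converge in logarithmically many steps, and a sketch of this quality can be computed in nearly linear time (\cite{CW13,NN13,CNW16}). The sketch then has to be turned into a preconditioner. This is done by an accurate Gram product, factorization or inversion, which accounts for the superlinear term in the running time.

Agarwal and Gonen \cite{AG18} studied this step for exp-concave risk minimization. They identified a tradeoff between the cost of forming the preconditioner and the curvature it yields. Raising the ridge parameter from $\lambda$ to $\lambda'$ leaves a condition number of order $\lambda'/\lambda$, and lowers the cost to $\tO(\nnz(A)+d_{\lambda'}^2d)$, where $d_{\lambda'}$ is the effective dimension. They showed how to find the best point on this curve with only logarithmic overhead. Their work leaves two questions about the curve itself.
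\begin{enumerate}
\item \textbf{Is the tradeoff inherent?} The term $d_{\lambda'}^2d$ is the cost of one rectangular matrix product. Can a low-rank preconditioner of the same quality be formed without paying for this product?
\item \textbf{Is a crude preconditioner cheaper than an exact one?} An exact inverse is as hard as a matrix product, because the product can be read from its entries. A preconditioner may be wrong by a large factor in every direction, so none of its entries has to be accurate. Can an algorithm use this freedom?
\end{enumerate}
We show that, for the standard ways of representing a preconditioner, the product cannot be avoided and the freedom does not help. The results are reductions from exact integer matrix multiplication, and they match the known upper bounds whatever the exponent of matrix multiplication may be.

\subsection{Problem setting}
Let $A\in\R^{n\times d}$ be the scaled data matrix and let $\lambda>0$. Writing $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $A^\top A$, set
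\[
H:=A^\top A+\lambda I,\qquad \kappa:=1+\frac{\|A\|^2}{\lambda},\qquad d_\lambda:=\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\lambda}.
\]
The matrix $H$ is the Hessian of ridge regression, and $\kappa$ bounds its condition number. For the smooth exp-concave losses of \cite{AG18}, the Hessian of the regularized empirical risk is within constant factors of $H$ throughout the domain.

\begin{defn}\label{def:forms}
A symmetric matrix $P$ is a \emph{$K$-preconditioner} if
\[
H^{-1}\preceq P\preceq K H^{-1}.
\]
An algorithm may present it in one of the following \emph{forms}.
\begin{itemize}
\item \emph{Low-rank form} of rank $r$: a scalar $\mu$, a matrix $U\in\R^{d\times r}$ and a symmetric $W\in\R^{r\times r}$ with $P=\mu I+UWU^\top$.
\item \emph{Dense form}: the entries of $P$.
\item \emph{Factored form}: a matrix $R\in\R^{d\times d}$ with $P=RR^\top$.
\item \emph{Whitened form}: the transformed data $AR$ for such an $R$.
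\item \emph{Triangular form}: an upper triangular $T$ and a permutation matrix $\Pi$, both chosen by the algorithm, with $P^{-1}=\Pi T^\top T\Pi^\top$.
\end{itemize}
\end{defn}

\paragraph{Model of computation: }
Algorithms run on a randomized word RAM with $O(\log d)$-bit words, and must succeed with probability $2/3$ on each input. Numbers are written in binary fixed point. A matrix is \emph{short} if its entries have $O(\log d)$ bits. The inputs $A$ and $\lambda$ are short and $n\le d^{O(1)}$. For convenience, $\lambda$ is a power of four. Output entries may have polylogarithmically many bits.

An $a\times m\times b$ product is a product of an $a\times m$ matrix and an $m\times b$ matrix. Let $\om(x,y,z)$ be the infimum of all $c$ such that $\lceil d^x\rceil\times\lceil d^y\rceil\times\lceil d^z\rceil$ products of $0/1$ matrices can be computed exactly, over the integers, in time $O(d^c)$ in this model. Put $\om:=\om(1,1,1)$. Then $2\le\om\le\omega$, where $\omega$ is the algebraic exponent of matrix multiplication.

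\paragraph{Notation: }
The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\tO$ hides powers of $\log d$. We write $B_S$ for the rows of $B$ indexed by $S$, $B_{SS}$ for a principal submatrix, and $B^+$ for the pseudoinverse. We always take $d$ to be sufficiently large.

\subsection{Main Results}
\subsubsection{Low-rank preconditioners}
The first theorem answers the first question. Its upper bound is the usual sketch-to-precondition construction, and the contribution is the converse.

\begin{thm}\label{thm:lowrank}
Fix $\theta\in(0,1)$ and $\gamma\ge0$, and let $k=\lceil d^\theta\rceil$ and $K=3d^\gamma$. Consider the task of computing a $K$-preconditioner in low-rank form, of rank $\tO(k)$, for inputs with $d_{K\lambda}\le k$.
\begin{enumerate}
\item For every $c>\om(\theta,1,\theta)$, it can be solved in time $\tO(\nnz(A)+d^c)$.
\item If it can be solved in time $O(d^c)$, where $c\ge1+\theta$, on inputs with $n\le k$ and $\kappa\le Kd^2$, then $\om(\theta,1,\theta)\le c$.
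\end{enumerate}
\end{thm}
Thus, for preconditioners of this form, the term $d_{\lambda'}^2d$ of \cite{AG18} can be improved exactly as far as the $d_{\lambda'}\times d\times d_{\lambda'}$ product can. This holds at every point $\lambda'=K\lambda$ of the tradeoff.

\subsubsection{Preconditioners of arbitrary rank}
The second theorem answers the second question. It remains true when the covariance matrix is supplied for free, so it also covers the kernel setting, in which the input is a positive semidefinite matrix.

\begin{thm}\label{thm:full}
Fix $\gamma\ge0$, $\epsilon>0$ and $c\ge2$, and let $K=3d^\gamma$. Suppose that an algorithm receives $A$, $A^\top A$ and $\lambda$, runs in time $O(d^c)$, and outputs a $K$-preconditioner in one of the following settings:
\begin{enumerate}
\item dense form or factored form, on inputs with $n\le d$ and $\kappa\le Kd^{1+\epsilon}$;
\item whitened form, on inputs with $n\le 2d$ and $\kappa\le Kd^{1+\epsilon}$;
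\item triangular form, on inputs with $n\le d$ and $\kappa\le Kd^{2+\epsilon}$.
\end{enumerate}
Then $\om\le c$.
\end{thm}
A multiple of the identity is a $\kappa$-preconditioner. In the first two settings, improving on it by a factor of $d^{1+\epsilon}$ therefore already costs a full matrix product. The hard inputs have $d_{K\lambda}=\Theta(d)$. The exponent is tight, since all four forms can be obtained from a QR factorization and a triangular inverse, and these reduce to matrix products in finite precision \cite{DDH07}.

\paragraph{Consequences for spectral approximation}
A sketch $B$ with $\tO(d_\lambda)$ rows and $B^\top B+\lambda I\approx H$ can be computed in nearly linear time. Writing down the entries of any approximation to $H$ is as hard as multiplying out the sketch.

\begin{thm}\label{thm:cov}
Fix $\theta\in(0,1]$, $\epsilon>0$ and a constant $K>1$, and let $k=\lceil d^\theta\rceil$. Consider the task of computing the entries of a symmetric $\tilde H$ with $H\preceq\tilde H\preceq KH$, for inputs with $d_\lambda\le k$.
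\begin{enumerate}
\item For every $c>\om(1,\theta,1)$, it can be solved in time $\tO(\nnz(A)+d^c)$.
\item If it can be solved in time $O(d^c)$, where $c\ge2$, on inputs with $n\le k$ and $\kappa\le d^{1+\epsilon}$, then $\om(1,\theta,1)\le c$.
\end{enumerate}
\end{thm}

Regularization is not essential to these lower bounds.
\begin{cor}\label{cor:unreg}
Let $c\ge2$. If any of the following can be done in time $O(d^c)$ on short inputs of polynomial condition number, then $\om\le c$.
\begin{enumerate}
\item Given a positive definite $H$, find an upper triangular $T$ and a permutation $\Pi$ with $d^{-100}H\preceq\Pi T^\top T\Pi^\top\preceq H$.
\item Given $B\in\R^{2d\times d}$ of rank $d$, find a basis of its column space with singular values in $[1,d^{100}]$.
\item Given such a $B$, find $\tilde H$ with $B^\top B\preceq\tilde H\preceq 2B^\top B$.
\end{enumerate}
\end{cor}
\begin{proof}
The first item is the triangular case of Theorem~\ref{thm:full}. For the others, let $n\le d$ and stack $A$, zero rows and $\sqrt\lambda I$ into $B$, so that $B^\top B=H$. A basis as in the second item is $BR$ with $I\preceq R^\top HR\preceq d^{200}I$. Hence $RR^\top$ is a $d^{200}$-preconditioner, and the last $d$ rows of the basis give $R$. The third item is Theorem~\ref{thm:cov} with $\theta=1$.
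\end{proof}

\paragraph{The main idea: }
We choose $A$ so that its null space contains the graph of a product $Z=XY$ in some of the coordinates. Every preconditioner is large on this null space and small across it. It therefore reveals, accurately, a pair $(J,ZJ)$ in which $J$ is an invertible matrix outside our control. Removing $J$ takes an inversion and a multiplication, so the argument looks circular. We break the circle by making $J$ much smaller than $X$ and $Y$. If a $d\times d$ product is cut into $q\times q$ blocks, each output block costs $\tO(1)$ preconditioners and $\tO(1)$ block products. In all this is $\tO(q^2)$ block products rather than $q^3$, so after recursion the preconditioners dominate the running time.

\paragraph{Scope: }
The theorems concern the forms in Definition~\ref{def:forms}. We do not prove a lower bound for solving a single regression problem, or for a preconditioner that is available only as an inner iterative procedure. We also leave open whether a full matrix product is needed to improve the condition number by a factor much smaller than $d$.

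\section{Related work}
\subsection{Sketching-based preconditioners}
The triangular form is produced by the least squares solvers of \cite{RT08,AMT10}, and the factored form by \cite{MSM14,CW13}. The change of variables in \cite{AG18} is the whitened form. Low-rank forms are standard for ridge and kernel ridge regression (\cite{GOS16,ACW17,FTU23}). The solvers of \cite{DMY25,DS26} avoid the rectangular product by applying a low-rank preconditioner through inner iterations. Theorem~\ref{thm:lowrank} shows that this product cannot be avoided if the preconditioner is formed explicitly. For graph Laplacians, a pivoted approximate Cholesky factor can be found in nearly linear time \cite{KS16}. By Corollary~\ref{cor:unreg}, this does not extend to all positive definite matrices unless $\om=2$.

\subsection{Lower bounds in linear algebra}
It is classical that exact inversion is as hard as multiplication (see \cite{BH74}). The closest earlier result is due to B\"urgisser, Karpinski and Lickteig \cite{BKL91}. They proved that several problems without a unique answer, including finding a basis of a null space, are as hard as matrix multiplication. Their argument concerns exact algebraic computation trees, and the related bounds of \cite{And22} concern algebraic circuits. Such arguments do not apply to an algorithm that rounds its input, or whose running time includes a factor $\log\kappa$. Ours apply to both.

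In finite precision, Musco et al.\ \cite{MNSUW18} reduced triangle detection to estimating spectral sums, such as the trace of the inverse, to inverse polynomial accuracy. Bafna and Vyas \cite{BV21} proved that crude solutions of linear systems are hard under conjectures on the hardness of other linear algebra problems. The lower bounds of \cite{BHSW20,DEM26} count matrix-vector products. To our knowledge, no earlier reduction shows that a spectral approximation within a constant factor is as hard as exact multiplication on polynomially conditioned inputs.

\paragraph{Borrowed techniques}
Lemma~\ref{lem:exact} adapts the self-correction argument of Blum, Luby and Rubinfeld \cite{BLR93}; see \cite{GSS24} for products with a fraction of incorrect entries. Section~\ref{sec:cov} uses iterative refinement, which was used to amplify hardness for dynamic regression in \cite{JPW23}. To handle pivoting we use numerically erasure-robust frames (\cite{FM12,Wang18}).

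\section{Preliminaries}
\subsection{Sketching and finite precision}
We use the approximate multiplication guarantee for sparse embeddings.

\begin{thm}[\cite{NN13,CNW16}]\label{thm:sketch}
Fix $\epsilon_0\in(0,1/4]$ and let $1\le k\le d^{O(1)}$. There is a random matrix $\Omega$ with $\tO(k)$ rows and $\tO(1)$ nonzero entries per column, which can be sampled in time $\tO(1)$ per column, with the following property. For every fixed $B$ with $\|B\|\le1$ and $\|B\|_F^2\le k$, with probability at least $1-1/d$,
\[
\|B^\top\Omega^\top\Omega B-B^\top B\|\le\epsilon_0 .
\]
The nonzero entries are $\pm s^{-1/2}$, where $s$ is the number of nonzero entries per column.
\end{thm}
We take $s$ to be a power of four, and $\epsilon_0=1/4$ unless stated otherwise. If $B$ has orthonormal columns, the theorem gives a subspace embedding. If $B=AH^{-1/2}$, then $\|B\|_F^2=d_\lambda$, and for $d_\lambda\le k$ it gives
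\begin{equation}\label{eq:ridgesketch}
(1-\epsilon_0)H\preceq A^\top\Omega^\top\Omega A+\lambda I\preceq(1+\epsilon_0)H .
\end{equation}

The next facts are standard. Proofs are recalled in Appendix~\ref{app:additional}.
\begin{lem}\label{lem:tools}
Consider matrices of dimensions $d^{O(1)}$ with $\tO(1)$-bit entries.
\begin{enumerate}
\item An exact product reduces to $\tO(1)$ products of $0/1$ matrices of the same shape.
\item If $B$ is a real or complex square matrix and $\|B\|,\|B^{-1}\|\le d^{O(1)}$, then $B^{-1}$ can be computed to any inverse polynomial accuracy with $\tO(1)$ products of the same size.
\item For constant $\epsilon_0>0$, a number in $[(1-\epsilon_0)\|B\|,\|B\|]$ can be found with probability $1-d^{-10}$ by applying $B$ and $B^\top$ to $\tO(1)$ vectors.
\end{enumerate}
\end{lem}
By a \emph{computation of size $b$} we mean the evaluation, to any prescribed inverse polynomial accuracy, of a fixed expression built from sums, products and inverses of matrices with dimensions $\tO(b)$, in which all matrices and all inverses have norm $d^{O(1)}$. By the lemma it takes time $\tO(b^w)$ for every $w>\om$. If an earlier random step has failed, the norm bounds may be false. We then stop the computation at its time bound and return zero.

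\subsection{From approximate to exact products}
The reductions produce a product only approximately. The following lemma, proved in Appendix~\ref{app:exact}, says how much accuracy is needed.

\begin{lem}\label{lem:exact}
Let $a,m\le d$ and $\eta_a:=\sqrt a/(d\log^3d)$. Suppose that a procedure receives short matrices $X\in\R^{a\times m}$ and $Y\in\R^{m\times a}$ of norm at most $1$, and with probability at least $1/2$ returns $Z$ with $\|Z-XY\|\le\eta_a$. Then an exact $a\times m\times a$ product of $0/1$ matrices can be computed with probability $1-1/d$, using $\tO(1)$ calls and $\tO(am+a^2)$ additional time.
\end{lem}

Splitting a square product into rectangular ones shows that, for $\theta\in(0,1]$,
\begin{equation}\label{eq:split}
\om\le2(1-\theta)+\om(\theta,1,\theta),\qquad \om\le1-\theta+\om(1,\theta,1).
\end{equation}

\section{A Tight Bound for Low-rank Preconditioners}
In this section we prove Theorem~\ref{thm:lowrank}. A sketch of the rows of $A$ determines $AA^\top$ only up to a constant factor. The next lemma shows that a sketch of any low-rank preconditioner carries the same distortion, so that the two distortions cancel. An imaginary shift keeps the cancellation stable.

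\begin{lem}\label{lem:cancel}
Let $\|A\|\le1$ and let $P=\mu I+UWU^\top$ be a $K$-preconditioner of rank $r<d-n$. Let $O$ be an orthonormal basis of the span of the columns of $U$ and $A^\top$, and suppose that $\|O^\top\Omega^\top\Omega O-I\|\le1/4$. Then $\mu\ge1/\lambda$. Moreover, for $L:=-UWU^\top/\mu$ and every $\eta\in[\sqrt{K\lambda},1]$,
\[
\left\|A\Omega^\top\left(\Omega L\Omega^\top+\ii\eta I\right)^{-1}\Omega A^\top-AA^\top\right\|\le84\eta .
\]
\end{lem}
\begin{proof}
Since $n+r<d$, some unit vector $z$ is orthogonal to the columns of $O$. It satisfies $Hz=\lambda z$, so $\mu=z^\top Pz\ge z^\top H^{-1}z=1/\lambda$.

Write $A=A_0O^\top$ and $L=OL_0O^\top$, and put $P_0:=O^\top PO/\mu=I-L_0\succ0$. Then
\begin{equation}\label{eq:small}
A_0P_0A_0^\top=\frac{APA^\top}{\mu}\preceq K\lambda\,AH^{-1}A^\top\preceq\eta^2I .
\end{equation}
Let $F=\Omega O$ and $B=(F^\top F)^{-1}$, so that $\frac12I\preceq B\preceq2I$. For every complex unit vector $z$, the imaginary part of $z^*(L_0+\ii\eta B)z$ is at least $\eta/2$. Hence $\Gamma:=(L_0+\ii\eta B)^{-1}$ exists and $\|\Gamma\|\le2/\eta$. The identity
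\[
(FL_0F^\top+\ii\eta I)FB=F(L_0+\ii\eta B)
\]
gives $F^\top(FL_0F^\top+\ii\eta I)^{-1}F=\Gamma$. The estimate of $AA^\top$ in the statement is therefore $A_0\Gamma A_0^\top$.

Let $\Delta=P_0-\ii\eta B$. Then $\Gamma=(I-\Delta)^{-1}=I+\Delta+\Delta\Gamma\Delta$, so the error equals
\[
A_0\Delta A_0^\top+A_0\Delta\Gamma\Delta A_0^\top .
\]
By \eqref{eq:small}, the first term has norm at most $\eta^2+2\eta\le3\eta$. For the second, let $N=(I+P_0)^{1/2}$. Again by \eqref{eq:small},
\[
\|A_0\Delta N^{-1}\|=\|N^{-1}\Delta A_0^\top\|\le\|P_0^{1/2}A_0^\top\|+2\eta\le3\eta .
\]
Since $N^2=2I+\ii\eta B-\Gamma^{-1}$, both $N^2\Gamma$ and $\Gamma N^2$ have norm at most $8/\eta+1\le9/\eta$. Denoting the spectral radius by $\rho$,
\[
\|N\Gamma N\|^2=\rho(N\Gamma^*N^2\Gamma N)=\rho(N^2\Gamma^*N^2\Gamma)\le\|\Gamma N^2\|\,\|N^2\Gamma\|\le(9/\eta)^2 .
\]
The second term thus has norm at most $3\eta\cdot(9/\eta)\cdot3\eta=81\eta$.
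\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{thm:lowrank})}
For the upper bound, let $\lambda'=K\lambda/3$, so that $d_{\lambda'}\le3k$. Form the sketch $B=\Omega A$ of \eqref{eq:ridgesketch} for the parameter $\lambda'$, and let
\[
P=\frac K2\,(B^\top B+\lambda'I)^{-1}=\frac{K}{2\lambda'}\left(I-B^\top(BB^\top+\lambda'I)^{-1}B\right).
\]
Since $H\preceq A^\top A+\lambda'I\preceq\frac K3H$, we get $\frac65H^{-1}\preceq P\preceq\frac{2K}3H^{-1}$. The slack absorbs rounding errors. Computing $BB^\top$ and the inverse takes $\tO(1)$ products of shape at most $k\times d\times k$.

For the lower bound, let $b=\lfloor k/2\rfloor$. We build the procedure required by Lemma~\ref{lem:exact} for the shape $b\times d\times b$. Given $X$ and $Y$, set
\[
A=\frac12\begin{pmatrix}X\\Y^\top\end{pmatrix}.
\]
Then $\|A\|\le1$, and the upper right block of $AA^\top$ is $XY/4$. Let $\eta$ be the largest power of two that is at most $\eta_b/400$, and let $\lambda$ be the largest power of four with $K\lambda\le\eta^2$. We have $d_{K\lambda}\le n\le k$ and $\kappa=\tO(Kd^2/k)\le Kd^2$, so the input is admissible.

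Run the assumed algorithm, and then draw $\Omega$ from Theorem~\ref{thm:sketch} for dimension $n+r$. With probability at least $2/3-1/d$, Lemma~\ref{lem:cancel} applies. The matrices $\Omega U$ and $\Omega A^\top$ take time $\tO(dk)$, and $(\Omega U)W(\Omega U)^\top$ is computed exactly by two products of size $\tO(k)$. Evaluating the estimate of Lemma~\ref{lem:cancel} is then a computation of size $k$, because $\|L\|\le K$ and the inverse has norm at most $1/\eta$. Four times the real part of its upper right block is within $400\eta\le\eta_b$ of $XY$, including the numerical error.

Let $\nu=\om(\theta,1,\theta)$. Lemma~\ref{lem:exact} now gives $\nu\le\max\{c,\theta\om\}$. Suppose that $\nu>c$. Then $\nu>1+\theta>2\theta$, and \eqref{eq:split} yields
\[
\theta\om\le(1-\theta)\cdot2\theta+\theta\nu<\nu ,
\]
a contradiction.
\end{proof}

\begin{rem}
The change of variables in \cite{AG18} uses the square root $P^{1/2}$. The lower bound also holds, with $\kappa\le Kd^4$, if it is $P^{1/2}$ that is given as $\mu I+UWU^\top$. Indeed, operator monotonicity of the square root gives $\mu\ge\lambda^{-1/2}$ and $\|AP^{1/2}A^\top\|\le\sqrt K$. So \eqref{eq:small} holds for $P^{1/2}$ as soon as $K\lambda\le\eta^4$, and the rest of the proof is unchanged.
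\end{rem}

\section{Hardness of Preconditioning at Arbitrary Rank}
In this section we prove Theorem~\ref{thm:full}. Beyond the main idea there are two difficulties. The reduction has to write down $A^\top A$ without doing the multiplication it is trying to avoid. In addition, a triangular form gives cheap access only to the coordinates that the algorithm chose to eliminate last.

\subsection{Encoding a Product in the Null Space}
Let $m=qb$ with $q\ge2$, and let $d=2b+2m$. We encode a product $Z=XY$, where $X\in\R^{b\times m}$ and $Y\in\R^{m\times b}$ have norm at most $1$. Write $X=(X_1,\dots,X_q)$ in $b\times b$ blocks, and put
\[
D=\mathrm{diag}(X_1,\dots,X_q),\qquad E=(I_b,\dots,I_b)\in\R^{b\times m}.
\]
Then $ED=X$, $\|D\|\le1$ and $\|E\|=\sqrt q$. Write vectors of $\R^d$ as $\xi=(x,y)$, where $x=(u,z)\in\R^b\times\R^b$ and $y=(v,w)\in\R^m\times\R^m$. Define a matrix $M$ by
\[
M\xi=(v-Yu,\;w-Dv,\;z-Ew).
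\]
In block form, $M=(M_x,M_y)$ with
\[
M_x=\begin{pmatrix}-Y&0\\0&0\\0&I\end{pmatrix},\qquad
M_y=\begin{pmatrix}I&0\\-D&I\\0&-E\end{pmatrix}.
\]
On the null space of $M$ we have $z=Zu$. To spread this information over all coordinates, take $G\in\R^{2m\times2b}$ with $\|G\|\le1$ and $\tau\in(0,1]$, and let
\begin{equation}\label{eq:instance}
\Psi=\begin{pmatrix}I&0\\G&\tau I\end{pmatrix},\qquad
A=M\Psi^{-1}=\left(M_x-\tau^{-1}M_yG,\;\;\tau^{-1}M_y\right).
\end{equation}
The matrix $A$ has fewer than $d$ rows, $\|\Psi\|\le2$, and $\|A\|=O(\sqrt q/\tau)$. For all forms except the triangular one we use $G=0$ and $\tau=1$, so that $A=M$.

\begin{lem}\label{lem:assemble}
Fix a short $G$ and a short power of two $\tau$. Short matrices $X$ and $Y$ can be preprocessed \emph{separately}, each with $O(q)$ products of $b\times b$ matrices and $\tO(d^2)$ additional time, so that $A$ and $A^\top A$ can then be written down exactly in time $\tO(d^2)$.
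\end{lem}
\begin{proof}
The cross term $M_x^\top M_y=\mathrm{diag}(-Y^\top,-E)$ does not involve $X$. From $Y$ we compute $M_x^\top M_x$, $M_x^\top M_y$ and $(M_x^\top M_y)G$. From $X$ we compute $M_yG$, $M_y^\top M_y$, $M_y^\top(M_yG)$ and $(M_yG)^\top(M_yG)$. Each takes $O(q)$ block products, since $D$ is block diagonal, $Y$ and $G$ have $O(q)$ blocks, and multiplication by $E$ only adds or copies blocks. By \eqref{eq:instance}, the blocks of $A$ and $A^\top A$ are linear combinations of $M_x$, $M_y$, these matrices and their transposes.
\end{proof}

\subsection{Reading the Product from a Small Submatrix}
The next lemma recovers $Z$ from a crude approximation to a $2b\times2b$ compression of $H^{-1}$. One may think of $\Sigma$ below as the covariance matrix of $(u,z)$, and of the estimate as the regression of $z$ on $u$.

\begin{lem}\label{lem:read}
Let $A$ be as in \eqref{eq:instance}. Let $\Phi\in\R^{2b\times d}$ satisfy $\Phi\Psi=(I_{2b},\Theta)$ with $\|\Theta\|\le\vartheta\le1/4$, and suppose that
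\begin{equation}\label{eq:sigma}
\Phi H^{-1}\Phi^\top\preceq\Sigma\preceq4K\,\Phi H^{-1}\Phi^\top .
\end{equation}
Partition $\Sigma$ into $b\times b$ blocks $\Sigma_{ij}$. Then $\Sigma_{11}\succeq I/(64\lambda)$ and
\[
\|\Sigma_{21}\Sigma_{11}^{-1}-XY\|\le8\vartheta+480\sqrt{qK\lambda}.
\]
\end{lem}
\begin{proof}
Put $\Phi_0=\Phi\Psi$ and $H_0=\Psi^\top H\Psi=M^\top M+\lambda\Psi^\top\Psi$. Then $\Phi H^{-1}\Phi^\top=\Phi_0H_0^{-1}\Phi_0^\top$ and $\|\Phi_0\|\le5/4$. Define $Nu=(u,Zu,Yu,DYu)$, so that $MN=0$ and $\|N\|\le2$. If $\xi=(u,z,v,w)$ and $M\xi=(r_1,r_2,r_3)$, then
\[
\xi-Nu=(0,\;r_3+Er_2+Xr_1,\;r_1,\;r_2+Dr_1).
\]
Consequently,
\begin{equation}\label{eq:dist}
\|\xi-Nu\|\le(5+\sqrt q)\|M\xi\|\le6\sqrt q\,\|H_0^{1/2}\xi\| .
\end{equation}

Let $N_1$ and $N_2$ be the upper and lower $b\times b$ blocks of $\Phi_0N$. We have $\|N_1-I\|\le2\vartheta$ and $\|N_2-Z\|\le2\vartheta$, and so $\|N_1^{-1}\|\le2$. The matrix $Z'=N_2N_1^{-1}$ satisfies
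\[
\|Z'-Z\|=\|(N_2-ZN_1)N_1^{-1}\|\le8\vartheta .
\]
Let $F=(-Z',I)$. Then $\|F\|\le4$ and $F\Phi_0N=0$. By \eqref{eq:dist}, $\|F\Phi_0\xi\|\le30\sqrt q\,\|H_0^{1/2}\xi\|$ for all $\xi$. The upper bound in \eqref{eq:sigma} therefore gives
\begin{equation}\label{eq:across}
\|F\Sigma^{1/2}\|\le2\sqrt K\,\|F\Phi_0H_0^{-1/2}\|\le60\sqrt{qK}.
\end{equation}

Next let $e\in\R^b$ be a unit vector, let $\bar e=(e,0)\in\R^{2b}$, and take $\xi=NN_1^{-1}e$. Then $\bar e^\top\Phi_0\xi=1$ and $\xi^\top H_0\xi=\lambda\|\Psi\xi\|^2\le64\lambda$. By Cauchy--Schwarz and the lower bound in \eqref{eq:sigma},
\[
1\le(\bar e^\top\Phi_0H_0^{-1}\Phi_0^\top\bar e)(\xi^\top H_0\xi)\le64\lambda\,e^\top\Sigma_{11}e .
\]
This proves the first claim. Finally, let $I_1$ consist of the first $b$ columns of $I_{2b}$. Then
\[
\Sigma_{21}\Sigma_{11}^{-1}-Z'=(F\Sigma^{1/2})(\Sigma^{1/2}I_1\Sigma_{11}^{-1}),
\]
and the second factor has norm $\|\Sigma_{11}^{-1}\|^{1/2}\le8\sqrt\lambda$. Together with \eqref{eq:across}, this proves the second claim.
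\end{proof}

For the triangular form we need a matrix $G$ that stays well conditioned when most of its rows are deleted. Gaussian matrices have this property \cite{Wang18}. We prove the version we need in Appendix~\ref{app:additional}.

\begin{lem}\label{lem:frame}
Let $\sigma=10^{-4}q^{-3}$. In time $\tO(mb)$ one can sample a short $G\in\R^{2m\times2b}$ such that, with probability $1-o(1)$ as $b\to\infty$, we have $\|G\|\le1$ and every submatrix formed by $4b$ rows of $G$ has least singular value at least $\sigma$.
\end{lem}

\begin{lem}\label{lem:extract}
For the triangular form, let $G$ satisfy the conclusion of Lemma~\ref{lem:frame} and let $\vartheta=\tau/\sigma\le1/4$. For the other three forms of Theorem~\ref{thm:full}, let $G=0$, $\tau=1$ and $\vartheta=0$. Given one successful call to the algorithm, with probability at least $1-1/d$ we can evaluate $\Sigma_{21}\Sigma_{11}^{-1}$, for some $\Phi$ and $\Sigma$ as in Lemma~\ref{lem:read}, using $\tO(d^2)$ time and a computation of size $b$.
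\end{lem}
\begin{proof}
In the first three cases we take $\Phi=(I_{2b},0)$.

\emph{Dense form.} Read $\Sigma=\Phi P\Phi^\top$ from the output.

\emph{Factored form.} We use only that $\frac12H^{-1}\preceq RR^\top\preceq KH^{-1}$. Draw a subspace embedding $\Omega$ with $\tO(b)$ rows for the column space of $R^\top\Phi^\top$. Compute $B=\Omega R^\top\Phi^\top$ in time $\tO(db)$, and let $\Sigma=3B^\top B$. This matrix lies between $\frac94$ and $\frac{15}4$ times $\Phi RR^\top\Phi^\top$, so \eqref{eq:sigma} holds.

\emph{Whitened form.} Call the algorithm on $A$ with the rows $\sqrt\lambda I$ appended. This adds $\lambda I$ to $A^\top A$, adds $1$ to $\kappa$, and replaces $H$ by a matrix between $H$ and $2H$. The last $d$ rows of the output are $\sqrt\lambda R$, where $\frac12H^{-1}\preceq RR^\top\preceq KH^{-1}$. Continue as in the factored case.

\emph{Triangular form.} Let $S_0$ be the last $6b$ coordinates in the pivot order, and let $T_0$ be the trailing $6b\times6b$ block of $T$. The last $6b$ rows of $T^{-1}$ are $(0,T_0^{-1})$, so
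\[
P_{S_0S_0}=(T_0^\top T_0)^{-1}.
\]
Only $2b$ coordinates belong to $x$, so $S_0$ contains a set $S$ of $4b$ coordinates of $y$. Define $\Phi(x,y)=G_S^+y_S$. Then $\Phi\Psi(x,y)=x+\tau G_S^+y_S$, and hence $\|\Theta\|\le\tau/\sigma$. Take
\[
\Sigma=\Phi P\Phi^\top=G_S^+P_{SS}(G_S^+)^\top,\qquad\text{where } G_S^+=(G_S^\top G_S)^{-1}G_S^\top .
\]

In every case the remaining matrices have dimensions $\tO(b)$ and polynomial norms. So do the inverses that occur, by $H^{-1}\preceq P\preceq KH^{-1}$, Lemma~\ref{lem:frame} and the first claim of Lemma~\ref{lem:read}.
\end{proof}

\subsection{Closing the Recursion}
\begin{proof}\textbf{(of Theorem~\ref{thm:full})}
Fix $0<\delta<\min\{1,\epsilon/12\}$. We build the procedure of Lemma~\ref{lem:exact} for $m\times m$ products. By padding, we may assume that $m=qb$ with $q=\Theta(m^\delta)$. Let $d=2b+2m$ and $\zeta=\eta_m/(2q)$. Cut the left factor into $q$ horizontal strips and the right factor into $q$ vertical strips. Each of the $q^2$ output blocks is the product $XY$ of two strips. If every block is found within $2\zeta$, then the whole product is found within $2q\zeta=\eta_m$.

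Let $\lambda$ be the largest power of four with $480\sqrt{qK\lambda}\le\zeta/3$. For the triangular form, sample one $G$ by Lemma~\ref{lem:frame}, and let $\tau$ be the largest power of two with $8\tau/\sigma\le\zeta/3$. Otherwise let $G=0$ and $\tau=1$. Then
\[
\kappa=O\!\left(\frac{q}{\tau^2\lambda}\right)=\tO\!\left(\frac{Kq^4d}{\tau^2}\right).
\]
For $\tau=1$ this is $o(Kd^{1+\epsilon})$. For the triangular form $\tau^{-2}=\tO(q^8d)$, so it is $o(Kd^{2+\epsilon})$. The inputs are therefore admissible. They have $d_{K\lambda}=\Theta(d)$, because $A$ contains the submatrix $\tau^{-1}I_m$ and $K\lambda\le1$.

Preprocess each of the $2q$ strips once, as in Lemma~\ref{lem:assemble}. This takes $O(q^2)$ products of $b\times b$ matrices in total. For each pair of strips, write down $A$ and $A^\top A$, call the algorithm, and apply Lemma~\ref{lem:extract} with numerical error at most $\zeta/3$. By Lemma~\ref{lem:read}, with probability at least $1/2$ the result $\hat Z$ satisfies $\|\hat Z-XY\|\le\zeta$. Estimate this norm within a factor of two by Lemma~\ref{lem:tools}, in time $\tO(d^2)$, and repeat the call until the estimate is at most $\zeta$. With probability $1-o(1)$, every block is accepted within $O(\log d)$ attempts and has error at most $2\zeta$.

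For every $w>\om$, the total time is $\tO(q^2(d^c+b^w))$. Lemma~\ref{lem:exact} gives
\[
\om\le\max\{\,c+2\delta,\;\;2\delta+(1-\delta)\om\,\}.
\]
Suppose that $\om>c\ge2$. Then the second term is smaller than $\om$, and so is the first when $\delta$ is small enough. This is a contradiction.
\end{proof}

\section{A Tight Bound for Explicit Spectral Approximation}\label{sec:cov}
In this section we prove Theorem~\ref{thm:cov}. Here the uncontrolled matrix appears between the two factors of the product, where it cannot be divided out.

\begin{lem}\label{lem:middle}
Let $X,Y\in\R^{k\times m}$ have norm at most $1$, let $A=(I_k,X,Y)$ and let $\lambda\le1$. Suppose that $H\preceq\tilde H\preceq KH$, and index the blocks of $\tilde H$ by $0,1,2$ according to the blocks of $A$. Then $J=\tilde H_{00}/(2K)$ and $Z=\tilde H_{12}/(2K)$ satisfy
\[
\|I-J\|\le1-\frac1{2K},\qquad\|Z-X^\top JY\|\le3\sqrt\lambda .
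\]
\end{lem}
\begin{proof}
Since $H_{00}=(1+\lambda)I$, we have $I\preceq\tilde H_{00}\preceq2KI$. This gives the first claim. Let $I_0,I_1,I_2$ be the three block columns of the identity, and put $N_1=I_1-I_0X$ and $N_2=I_2-I_0Y$. Then $AN_j=0$ and $\|N_j\|\le\sqrt2$, so $\|\tilde H^{1/2}N_j\|\le\sqrt{2K\lambda}$. Also, $\|\tilde H^{1/2}I_0\|\le\sqrt{2K}$. Expanding $\tilde H_{12}=(I_0X+N_1)^\top\tilde H(I_0Y+N_2)$ gives
\[
\|\tilde H_{12}-X^\top\tilde H_{00}Y\|\le4K\sqrt\lambda+2K\lambda\le6K\sqrt\lambda .\qedhere
\]
\end{proof}

The part of the product that is still missing, $X^\top(I-J)Y$, is again a product, and its right factor is smaller by a constant factor. We can thus repeat the step, even though $J$ changes from call to call.

\begin{proof}\textbf{(of Theorem~\ref{thm:cov})}
For the upper bound, use \eqref{eq:ridgesketch} with $(1+\epsilon_0)/(1-\epsilon_0)<K$, and output a suitable multiple of $(\Omega A)^\top(\Omega A)+\lambda I$.

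For the lower bound we may increase $K$ to a power of two. Assume first that $\theta<1$, and let $m=\lfloor(d-k)/2\rfloor$. If $d-k$ is odd, we append a zero column to each input and ignore that coordinate in the output. Given short $X,Y\in\R^{k\times m}$ of norm at most $1$, we approximate $X^\top Y$ as follows. Let $\sqrt\lambda\le1/(4K)$, let $\ell=\lceil4K\ln d\rceil$, and set $Y_0=Y$.

For $j=0,\dots,\ell-1$, call the algorithm on $(I,X,Y_j)$ and form $J_j$ and $Z_j$ as in Lemma~\ref{lem:middle}. Estimate the two norms in that lemma using Lemma~\ref{lem:tools} with $\epsilon_0=1/(4K)$, and repeat the call until both estimates obey the stated bounds. With probability $1-o(1)$, all steps take $O(\log d)$ attempts and satisfy
\[
\|I-J_j\|\le1-\frac1{4K},\qquad\|Z_j-X^\top J_jY_j\|\le6\sqrt\lambda .
\]
Let $Y_{j+1}$ be $(I-J_j)Y_j$, rounded to a short matrix with error at most $\sqrt\lambda$ in norm.

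We have $\|Y_{j+1}\|\le(1-\frac1{4K})\|Y_j\|+\sqrt\lambda$. Hence $\|Y_j\|\le1$ for all $j$, and $\|Y_\ell\|\le1/d+4K\sqrt\lambda$. Moreover, $Z_j$ is within $7\sqrt\lambda$ of $X^\top Y_j-X^\top Y_{j+1}$. Summing over $j$,
\[
\Big\|X^\top Y-\sum_{j<\ell}Z_j\Big\|\le(7\ell+4K)\sqrt\lambda+\frac1d .
\]
The right side is at most $\eta_m$ for a power of four $\lambda=\Theta(1/(d\log^8d))$. Then $\kappa\le1+3/\lambda\le d^{1+\epsilon}$ and $d_\lambda\le n=k$, so all inputs are admissible.

Each product $(I-J_j)Y_j$ splits into $O(d/k)$ products of $k\times k$ matrices. With $\nu=\om(1,\theta,1)$, Lemma~\ref{lem:exact} gives $\nu\le\max\{c,\,1-\theta+\theta\om\}$. Suppose that $\nu>c$. Then $\nu>2>1+\theta$, and \eqref{eq:split} yields
\[
1-\theta+\theta\om\le(1-\theta)(1+\theta)+\theta\nu<\nu ,
\]
a contradiction.

Finally, an algorithm for $\theta=1$ also solves the task for every $\theta'<1$. By \eqref{eq:split}, $\om\le1-\theta'+c$, and we let $\theta'$ tend to $1$.
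\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}
\begin{proof}
We first amplify the procedure. Estimate $\|Z-XY\|$ within a factor of two by Lemma~\ref{lem:tools}, and repeat the call until the estimate is at most $\eta_a$. With $O(\log d)$ attempts, we obtain error at most $2\eta_a$ with probability $1-o(1)$.

Fix an odd prime $p=O(\log d)$, and represent residues by the integers of absolute value less than $p/2$. Let $X'$ and $Y'$ have independent uniform entries of this kind. The entries are bounded and have mean zero. So for a power of two $\beta=O(p\sqrt d)$, both matrices have norm at most $\beta$ with probability $1-o(1)$ (\cite[Theorem~4.4.5]{Ver18}).

Permute the rows of $X'$ and the columns of $Y'$ uniformly at random, and divide both matrices by $\beta$. Run the amplified procedure, multiply its output by $\beta^2$, round to integers, and undo the permutations. With probability $1-o(1)$, the squared Frobenius error before rounding is at most $4a\eta_a^2\beta^4$. Each incorrectly rounded entry contributes at least $1/4$ to it. The fraction of incorrect entries is therefore at most
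\[
\frac{16\,\eta_a^2\beta^4}{a}=O\!\left(\frac{p^4}{\log^6d}\right)=o(1).
\]
The permuted pair is uniform and independent of the permutations. Hence the set of incorrect positions in the output of the procedure is also independent of the permutations. It follows that each fixed entry of $X'Y'$ is computed correctly with probability $1-o(1)$.

Now let $X$ and $Y$ be arbitrary $0/1$ matrices. Write $X\equiv X_1+X_2$ and $Y\equiv Y_1+Y_2$ modulo $p$, where $X_1$ and $Y_1$ are independent and uniform. Each of the four pairs $(X_i,Y_j)$ is uniform. Adding the four computed products gives each fixed entry of $XY$ modulo $p$ with probability $1-o(1)$. An entrywise majority over $O(\log d)$ independent repetitions gives all entries with probability $1-d^{-2}$.

The entries of $XY$ lie in $[0,d]$, and the odd primes up to $O(\log d)$ have product greater than $d$. The Chinese remainder theorem recovers $XY$.
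\end{proof}

\section{Additional proofs}\label{app:additional}
\begin{proof}\textbf{(of Lemma~\ref{lem:tools})}
For the first item, split both factors by sign and by binary digit. The failure probability of a product is made inverse polynomial by entrywise majority.

For the second, let $\beta\le d^{O(1)}$ be a power of two that bounds $\|B\|$ and $\|B^{-1}\|$. Start from $Z=B^*/\beta^2$, for which $\|I-BZ\|\le1-\beta^{-4}$. The Newton step $Z\leftarrow Z(2I-BZ)$ squares the residual $I-BZ$. Rounding to $O(\log d)$ bits adds at most $\zeta$ to its norm, where $\zeta\le\beta^{-4}/16$ is any prescribed inverse polynomial. As long as the norm bound exceeds $1/2$, its distance from $1$ grows by a factor of at least $5/4$ per step. After $O(\log d)$ steps the residual is at most $2\zeta$, and then $\|Z-B^{-1}\|\le2\zeta\beta$.

For the third, let $g$ be a random sign vector. By the Paley--Zygmund inequality, with probability at least $3/16$ its inner product with a top right singular vector of $B$ has magnitude at least $1/2$. The quantity $(\|(B^\top B)^tg\|/\|g\|)^{1/(2t)}$ never exceeds $\|B\|$. On this event it is at least $(1-\epsilon_0/2)\|B\|$ for a suitable $t=O(\log d)$. Take the maximum over $O(\log d)$ trials and round down. The matrix-vector products are done exactly, with $\tO(1)$ bits per entry.
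\end{proof}

\begin{proof}\textbf{(of Lemma~\ref{lem:frame})}
Let $h=2m$ and $s=4b\le h$. Let $G_0$ be an $h\times2b$ standard Gaussian matrix divided by $3\sqrt h$. Then $\|G_0\|\le1$ except with probability $e^{-h/2}$. Put $\rho=10^{-4}(s/h)^3=8\sigma$.

Fix a set $S$ of $s$ rows and a unit vector $x$. The bound $\Pr[\chi^2_s\le t^2s]\le(\sqrt e\,t)^s$ gives
\[
\Pr\left[\|(G_0)_S\,x\|\le2\rho\right]\le\left(6\sqrt e\,\rho\sqrt{h/s}\right)^s .
\]
There are at most $(eh/s)^s$ sets $S$, and the unit sphere of $\R^{2b}$ has a $\rho$-net of size at most $(3/\rho)^{s/2}$. A union bound over both gives failure probability at most
\[
\left(6\sqrt3\,e^{3/2}\rho^{1/2}(h/s)^{3/2}\right)^s\le2^{-s}.
\]
Outside these events, every $(G_0)_S$ has least singular value at least $2\rho-\rho=8\sigma$. Let $G$ be a short matrix within $\sigma$ of $G_0/2$ in norm. It has both required properties, and sampling it needs only $O(\log d)$ bits of each Gaussian entry.
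\end{proof}

\end{document}
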